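# Recursive Bayes reversal for subnetwork detection, with a constant-factor approximation of the log-Sobolev constant of a graph

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the extraction of a latent subnetwork from a symmetric matrix of nonnegative edge statistics by $\ell_0$ norm regularization. For a single subnetwork the problem is tractable at the default tuning parameter $\lambda_0=1/2$. Above this value, its node-weighted version is a hypercontractive matrix norm. We propose a randomized polynomial-time search, recursive Bayes reversal, that needs no model for the matrix. Suppose that $\lambda_0-1/2$ is positive and below an absolute constant. The search returns a weighted subnetwork whose size-normalized objective, evaluated with $\lambda_0-1/2$ multiplied by an absolute constant, is at least $1/28$ of the optimum at $\lambda_0$. The same search approximates the log-Sobolev constant of every finite irreducible Markov chain within an absolute constant factor. It takes time polynomial in $1/\pi_*$, where $\pi_*$ is the smallest stationary probability, and hence polynomial time for the simple random walk on a connected graph. The classical comparison with the mixing time loses a factor of order $\log\log(1/\pi_*)$. Our constants are very large, so the results concern computational complexity rather than practice.

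*Keywords:* hypercontractivity, $\ell_0$ norm regularization, log-Sobolev inequality, network topology, randomized algorithms

## 1 Introduction

Group-level network analysis looks for organized sets of edges that are associated with a phenotype. Chen et al. (2019) extract such subnetworks from a matrix of edge-wise statistics by maximizing $\log\|\mathbf U\|_1-\lambda_0\log\|\mathbf U\|_0$. Here $\|\mathbf U\|_1$ is the weight that the subnetworks cover, and $\|\mathbf U\|_0$ is the number of node pairs that they occupy. A structure is called detectable when its objective exceeds that of the whole graph. Inference therefore depends on a computational question: if a detectable subnetwork exists, can we find one?

For one subnetwork and $\lambda_0=1/2$, this is the densest subgraph problem, which is solvable in polynomial time (Charikar, 2000). For $\lambda_0>1/2$, the version with cliques is NP-hard (Kawase and Miyauchi, 2018). The version with node weights is a $p\to q$ matrix norm with $p<q$, whereas the efficient algorithms for nonnegative matrices require $p\ge q$ (Bhaskara and Vijayaraghavan, 2011; Pirazzini and Spielman, 2026). The same difficulty arises for Markov chains. The rate at which a chain becomes hypercontractive is its log-Sobolev constant (Gross, 1975). This constant controls mixing and concentration, but it is the value of a nonconvex problem (Diaconis and Saloff-Coste, 1996).

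In this article, we propose **r**ecursive **B**ayes **r**eversal (RBR). The procedure repeatedly replaces one marginal of a distribution on edges, and it obtains each replacement by a recursive call on the transposed distribution. We prove that whenever a small set retains a random walk well enough, RBR finds a certificate of poor expansion with probability polynomial in $\pi_*$ (Theorem 1).

We apply this result in two ways. For $\lambda_0$ close enough to $1/2$, we match the optimum of the weighted single-subnetwork objective within a constant factor, after multiplying $\lambda_0-1/2$ by a constant (Theorem 2). We then approximate the log-Sobolev constant within a constant factor, in time polynomial in $1/\pi_*$ (Theorem 3). To our knowledge, no polynomial-time approximation with a factor independent of the size of the graph was previously available.

## 2 Methods

### 2.1 Background

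*Input data.* Let $\mathbf W=(w_{xy})$ be a nonzero symmetric nonnegative matrix on a set $V$ of $n\ge2$ nodes, for example a screened matrix of values $-\log p_{xy}$. We make no assumption on how it was generated.

For a probability measure $\nu$ on $V$, we write $\langle f,g\rangle_\nu=\sum_x\nu(x)f(x)g(x)$, and we denote the $L^2(\nu)$ norm by $\|f\|_\nu$. Let $\mu$ be the uniform measure, $\|f\|_p$ the $L^p(\mu)$ norm, and $\rho$ the spectral radius of $\mathbf W$. Running times count real arithmetic operations and random draws. Symmetric eigendecomposition is treated as a polynomial-time operation.

*Objective function.* Write $\lambda_0=(1+\sigma)/2$ with $0\le\sigma\le1$, and let $p=1/\lambda_0$. For nonzero node weights $f,g\ge0$, define

$$\Phi_\sigma(f,g)=\frac{\langle f,\mathbf Wg\rangle_\mu}{\|f\|_p\,\|g\|_p},\qquad N_\sigma=\max_{f,g}\Phi_\sigma(f,g).\tag{1}$$

A block $S\times S'$ has $\|\mathbf U\|_1=\sum_{x\in S,\,y\in S'}w_{xy}$ and $\|\mathbf U\|_0=|S||S'|$, so that

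$$\Phi_\sigma(1_S,1_{S'})=\frac{\|\mathbf U\|_1/n}{(\|\mathbf U\|_0/n^2)^{\lambda_0}} .$$

This is the criterion of Chen et al. (2019) for one clique or bipartite subnetwork, with ordered pairs counted and with size measured relative to the whole graph. The optimum $N_\sigma$ is the norm of $\mathbf W$ from $L^p(\mu)$ to $L^{p/(p-1)}(\mu)$, and $N_0=\rho$.

### 2.2 Detecting subgraphs via recursive Bayes reversal

Let $T$ be a Markov matrix on $V$ that is reversible with respect to a probability measure $\pi>0$ and positive semidefinite on $L^2(\pi)$. Put $Q_0(x,y)=\pi(x)T(x,y)$ and $\pi_*=\min_x\pi(x)$.

For a distribution $Q$ on $V\times V$, let $Q_1,Q_2$ be its marginals and $Q^\top$ its transpose. For a distribution $q\ll Q_1$, define

$$(q\triangleright Q)(x,y)=q(x)\,Q(y\mid x).$$

This is one step of iterative proportional fitting (Deming and Stephan, 1940).

**Procedure RBR$(Q)$.** Record $Q_1$ and $Q_2$. Then execute one of three commands, chosen independently and uniformly at random.

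- *Stop:* return $Q_2$.
- *Seed:* draw $y\sim Q_2$, then record and return the point mass at $y$.
- *Recurse:* compute $q=\mathrm{RBR}(Q^\top)$, and return $\mathrm{RBR}(q\triangleright Q)$.

By induction, the returned distribution is absolutely continuous with respect to $Q_2$, so the last command is well defined. A *run* is an execution of RBR$(Q_0)$, cut off after $\lceil2^{14}\sqrt{\log(1/\pi_*)}\rceil$ calls. Each recorded distribution $q$ receives the score

$$Z(q)=\big\langle h^{1-\eta},\,T h^{1-\eta}\big\rangle_\pi,\qquad h=q/\pi,\quad \eta=2^{-27}.\tag{2}$$

The function $h^{1-\eta}$ has unit norm in $L^{1/(1-\eta)}(\pi)$. A score above one therefore certifies that $T$ is not a contraction from this space to its dual.

*Role of the reversal.* Informally, a walk started inside a latent set can need order $\log\log(1/\pi_*)$ steps to spread over that set, and it leaks mass at every step. But if pushing a distribution forward loses much of its mass on the set, then the reversed channel leaks correspondingly less. The recursion uses this to recover the loss. For a set of measure $e^{-\iota}$, it needs only $O(\sqrt{\log(1/\pi_*)/\iota})$ seeds, and each is correct with probability $e^{-O(\iota)}$.

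We first record a standard form of Cheeger's argument.

**Lemma 1.** *Let $f\ge0$ be nonzero, with $\langle f,Tf\rangle_\pi\ge e^{-z}\|f\|_\pi^2$ for some $z\ge0$. Then some nonempty $S\subseteq\operatorname{supp}f$ satisfies $Q_0(S\times S)\ge e^{-2z-\sqrt{2z}}\,\pi(S)$.*

*Proof.* Normalize $\|f\|_\pi=1$, draw $(X,Y)\sim Q_0$, and put $m=\mathbb E\min\{f(X),f(Y)\}^2$. Then $\mathbb E\max\{f(X),f(Y)\}^2=2-m$, and the Cauchy–Schwarz inequality gives $e^{-2z}\le m(2-m)$. It follows that $(1-m)^2\le2z$, so $2-m\le e^{\sqrt{2z}}$ and $m\ge e^{-2z-\sqrt{2z}}$.

For $S_u=\{f^2>u\}$ we have $m=\int_0^\infty Q_0(S_u\times S_u)\,du$ and $1=\int_0^\infty\pi(S_u)\,du$. Hence one of the sets $S_u$ satisfies the claim. $\square$

*Guarantees for subgraph detection.* The next two theorems hold for fixed inputs. All probabilities refer to the random choices of the algorithm.

**Theorem 1** (Success probability of RBR)**.** *There is an absolute constant $c$ with the following property. Let $T$ be reversible and positive semidefinite. Suppose that some $\iota_0\ge\log2$ and some nonzero $f\ge0$ satisfy*

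$$\pi(\operatorname{supp}f)\le e^{-\iota_0},\qquad \langle f,Tf\rangle_\pi\ge \exp(-2^{-14}\iota_0)\,\|f\|_\pi^2 .$$

*Then, with probability at least $\pi_*^{\,c}$, a run records a distribution $q$ with $Z(q)\ge e^{\iota_0/4}$.*

**Theorem 2** (Approximation of the weighted objective)**.** *There are an absolute constant $K$ and a randomized algorithm, running in time polynomial in $n$, with the following property. Given any nonzero symmetric nonnegative $\mathbf W$ and any $0<\sigma\le1/K$, it returns $\hat f,\hat g\ge0$ such that, with probability at least $1-1/n$,*

$$N_\sigma/28\ \le\ \Phi_{K\sigma}(\hat f,\hat g)\ \le\ N_{K\sigma}.$$

*Proof.* Theorem 1 is proved in Supplementary Materials A1 and A2, and Theorem 2 in A3. $\square$

Thresholding the weights gives an ordinary subnetwork, with a loss that does not depend on $n$.

**Corollary 1.** *For $0<\sigma\le1/(2K)$, one can find in randomized polynomial time sets $\hat S,\hat S'$ such that, with probability at least $1-1/n$,*

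$$\Phi_{2K\sigma}(1_{\hat S},1_{\hat S'})\ge\sigma^2\max_{S,S'}\Phi_\sigma(1_S,1_{S'}).$$

*Proof.* Put $\tau=K\sigma$, $p=2/(1+\tau)$ and $b=(1+2\tau)/2$. Normalize the output of Theorem 2 so that $\|\hat f\|_p=\|\hat g\|_p=1$. Markov's inequality gives

$$\int_0^\infty\mu(\hat f>u)^b\,du\le1+\frac1{pb-1}\le\frac3\tau,$$

and the same bound holds for $\hat g$. Expand both functions as integrals of the indicators of their level sets. The best pair of level sets then has $\Phi_{2\tau}\ge(\tau/3)^2\Phi_\tau(\hat f,\hat g)\ge K^2\sigma^2N_\sigma/252$. The constant in A3 satisfies $K^2\ge252$. $\square$

### 2.3 Network-level detection threshold

When all degrees are equal, the whole graph has objective $\rho$ for every $\sigma$. We use $\rho$ as the reference value in general, and we call a weighted subnetwork detectable at $\sigma$ if its objective is at least $2\rho$. Let $\sigma_c$ be the smallest $\sigma\in[0,1]$ at which one exists, with $\sigma_c=1$ if there is none.

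**Corollary 2.** *For every nonzero symmetric nonnegative $\mathbf W$, one can compute in randomized polynomial time a number $\hat\sigma\ge\sigma_c$ such that $\hat\sigma\le12K\sigma_c$ with probability at least $1-1/n$. If $\hat\sigma<1$, the algorithm also returns a weighted subnetwork that is detectable at $\hat\sigma$.*

*Proof.* Since $N_\sigma\le n^\sigma\rho$, we have $\sigma_c\ge1/\log_2n$. Apply Theorem 2 at every $\sigma=2^{-i}/K$, $i\ge0$, that is at least $1/\log_2n$. Let $\hat\sigma$ be the smallest $K\sigma$ for which the returned value is at least $2\rho$, or $1$ if there is none. Then $\hat\sigma\ge\sigma_c$.

The upper bound is trivial if $12K\sigma_c\ge1$. Otherwise, the grid contains some $\sigma\in[6\sigma_c,12\sigma_c]$. By the Riesz–Thorin theorem, $\log N_\sigma$ is convex in $\sigma$, so $N_\sigma\ge2^6\rho$. With probability at least $1-1/n$, the value returned at this grid point is at least $64\rho/28>2\rho$. $\square$

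The computational error is one-sided: a reported subnetwork is always detectable.

## 3 Application to the log-Sobolev constant

### 3.1 A constant-factor approximation

Let $P$ be an irreducible Markov matrix on $n\ge2$ states with stationary distribution $\pi$. Its log-Sobolev constant is

$$\alpha=\inf_f\frac{\langle f,(I-P)f\rangle_\pi}{\sum_x\pi(x)f(x)^2\log\{f(x)^2/\|f\|_\pi^2\}},$$

where the infimum is over functions for which the denominator is positive. Averaging $P$ with its time reversal leaves $\alpha$ unchanged, so we may assume that $P$ is reversible. Let $\gamma$ be its spectral gap and $H_t=e^{-t(I-P)}$. We use three published facts about such chains.

1. $H_t$ is a contraction from $L^2(\pi)$ to $L^r(\pi)$ whenever $2\le r\le1+e^{4\alpha t}$ (Gross, 1975; Diaconis and Saloff-Coste, 1996).
2. $\gamma/\{2+\log(1/\pi_*)\}\le\alpha\le\gamma/2$ (Diaconis and Saloff-Coste, 1996).
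3. For an absolute constant $c_1$, there are a set $A$ with $\pi(A)\le1/2$ and a nonzero $f\ge0$ supported in $A$ such that $\langle f,(I-P)f\rangle_\pi\le c_1\alpha\log\{1/\pi(A)\}\,\|f\|_\pi^2$ (Hermon and Peres, 2018).

**Theorem 3** (Approximation of the log-Sobolev constant)**.** *There are an absolute constant $K'$ and a randomized algorithm that, given an irreducible Markov matrix on $n\ge2$ states, runs in time polynomial in $1/\pi_*$ and returns $\hat\alpha\ge\alpha$ such that $\hat\alpha\le K'\alpha$ with probability at least $1-1/n$. For the simple random walk on a connected graph, the time is polynomial in $n$.*

*Proof.* We apply RBR to $T=H_t$, which is reversible and positive semidefinite.

Suppose first that a recorded distribution has $Z(q)=\|H_{t/2}h^{1-\eta}\|_\pi^2>1$. By duality, $H_{t/2}$ is not a contraction from $L^2(\pi)$ to $L^{1/\eta}(\pi)$. Fact 1 gives $e^{2\alpha t}<1/\eta$, and hence

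$$\alpha<10/t.\tag{3}$$

Conversely, suppose that $t\le2^{-14}/(c_1\alpha)$. Take $A$ and $f$ from Fact 3, and put $\iota_0=\log\{1/\pi(A)\}$. Jensen's inequality for the spectral measure of $f$ gives

$$\langle f,H_tf\rangle_\pi\ge\exp(-2^{-14}\iota_0)\|f\|_\pi^2.$$

By Theorem 1, a run then records a score above one with probability at least $\pi_*^{\,c}$.

Start from $t=2^{-14}/(c_1\gamma)$, and keep doubling $t$ until it exceeds $\{2+\log(1/\pi_*)\}/(c_1\gamma)$. At each value, perform $\lceil\pi_*^{-c}\log n\rceil$ independent runs. Return $10/t$ for the largest $t$ at which a score above one occurs, or $\gamma/2$ if there is none.

By (3) and Fact 2, $\hat\alpha\ge\alpha$. By Fact 2, the grid contains some $t$ between $2^{-15}/(c_1\alpha)$ and $2^{-14}/(c_1\alpha)$. At that value, some run succeeds with probability at least $1-1/n$, and then $\hat\alpha\le10\cdot2^{15}c_1\alpha$. Finally, $n\le1/\pi_*$ always holds, and $1/\pi_*\le n^2$ for a simple random walk. $\square$

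### 3.2 Comparisons with existing methods

The $L^2$ mixing time is efficiently computable, and it determines $1/\alpha$ up to a factor of order $\log\log(1/\pi_*)$ (Diaconis and Saloff-Coste, 1996). The complete graph and the hypercube attain the two ends of that comparison. It is the best earlier worst-case guarantee in polynomial time that we know of.

The semidefinite program of Raghavendra et al. (2010) approximates the spectral profile at volume $\delta$ within a factor of order $\log(1/\delta)$. This factor is unbounded when the extremal set is small. Faust and Fawzi (2021) compute certified lower bounds on $\alpha$ by sums of squares. Theorem 3 provides a certified upper bound with a worst-case ratio.

For hypercontractive norms of signed matrices, Barak et al. (2012) prove conditional hardness of constant-factor approximation and describe the connection with small-set expansion. Hopkins and Tiegel (2026) obtain polynomial approximation factors, and Anderson et al. (2026) obtain additive guarantees. Theorem 2 has a dimension-free multiplicative guarantee, but it requires nonnegative entries and changes the exponent.

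Two ingredients have close antecedents. Growing a candidate set from a few guessed nodes is the basis of the densest $k$-subgraph algorithm of Bhaskara et al. (2010). In A3, we round at a step where the norm of a random walk decays slowly, following Arora et al. (2010).

## 4 Discussion

We have shown that the detection threshold for a single weighted subnetwork can be located within a constant factor in polynomial time, whatever the pattern of false positive edges. The same holds for the log-Sobolev constant of a graph. Both results come from one trade-off. Each level of the recursion accommodates a logarithmic density that is larger by a factor $R$, while the bound on the number of calls grows only by a factor $\sqrt R$.

The results have clear limits. We have not optimized the constants, and the proof gives $K=2^{50}$, so the guarantees say nothing at the size of a brain atlas. Theorem 2 changes the tuning parameter and treats one subnetwork. The subnetwork returned need not overlap the optimal one. We do not know whether the change of tuning parameter can be avoided in polynomial time, or whether the factor in Theorem 3 can be reduced to $1+\varepsilon$.

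## SUPPLEMENTARY MATERIALS

### A1. Analysis of the recursion

*Parameters.* Fix a nonempty proper subset $S\subset V$, and put

$$\iota=\log\frac1{\pi(S)},\qquad \beta=\frac{Q_0(S\times S)}{\pi(S)},\qquad \Lambda=\log\frac1{\pi_*},\qquad R=2^{20},\qquad s_j=R^{-j}.$$

Let $J$ be the least integer with $s_J\Lambda\le\iota/32$. Since $\Lambda\ge\iota$, we have $J\ge1$ and $R^J\le32R\Lambda/\iota$. Throughout A1 we assume that

$$\beta\ge e^{-\iota/32},\qquad \iota\ge10^4J^2.\tag{4}$$

The second assumption is removed in A2.

Put $\delta=\iota/(200J)$. By (4), $\delta\ge\sqrt\iota/2\ge\log(8\iota)$. Define

$$\epsilon_1=0,\qquad \epsilon_{j+1}=\epsilon_j+3\delta+8(j+2)s_j\iota .$$

For $j\le J$ we have $\epsilon_j\le3\iota/200+48\iota/R\le\iota/32$. A distribution $q$ is a *witness* if $Z(q)\ge e^{\iota/4}$.

*States.* The following objects are used only in the analysis. Let $Q$ be a distribution on $V\times V$, and write $h_i=Q_i/\pi$. A *state of level $j$* for $Q$, where $1\le j\le J$, consists of sets $A,B\subseteq V$, a probability density $g$ with respect to $\pi$, and real numbers $a,b,\kappa,C,D$ with $C\ge D\ge0$, such that the following hold.

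- **(S1)** $Q_1(A)\ge e^{-a}$, and $0<h_1\le e^C$ on $A$.
- **(S2)** $Q(B\mid x)\ge e^{-\kappa}$ for all $x\in A$.
- **(S3)** $g\le e^D$ on $B$, and $Q(y\mid x)\le e^{2j\iota}\,T(x,y)\,g(y)$ on $A\times B$.
- **(S4)** The energy $E=a+\kappa+s_{j+1}C$ satisfies

$$E\le\tfrac98\iota+\epsilon_j,\qquad b-\kappa-\tfrac1{16}E\ge\tfrac{15}{128}\iota-\epsilon_j .$$

Conditions (S1) and (S2) force $a,\kappa\ge0$, so $E\ge0$. Every state therefore satisfies

$$b\ge\iota/16,\qquad Q(A\times B)\ge e^{-(a+\kappa)}\ge e^{-3\iota/2}.\tag{5}$$

The *rank* of the state is the nonnegative integer $\lfloor(E-\epsilon_j+\iota/32)/\delta\rfloor$.

A distribution $q$ is an *improvement* for the state if there are $B^*\subseteq B$ and $D^*\ge D$ such that

$$0<q/\pi\le e^{D^*}\ \text{ on }B^*,\qquad -\log q(B^*)+s_jD^*\le b+s_jD-\delta.\tag{6}$$

**Lemma 2** (One step)**.** *Suppose that $Q$ has a state of level $j<J$ and rank $r$, and that neither $Q_1$ nor $Q_2$ is a witness. Then at least one of the following holds.*

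1. *$Q_2$ is an improvement.*
2. *$Q^\top$ has a state of level $j+1$ and rank at most $r$. Moreover, for every improvement $q\ll Q_1$ for that state, $q\triangleright Q$ has a state of level $j$ and rank at most $r-1$.*

*Proof.* Put $X=4\eta C+4(j+2)\iota$.

*Part 1: controlling the second marginal.* Since $T$ is positive semidefinite, the Cauchy–Schwarz inequality gives

$$\langle h_1^{1-\eta},Th_2^{1-\eta}\rangle_\pi\le \sqrt{Z(Q_1)Z(Q_2)}\le e^{\iota/4}.$$

Let $B_1=\{y\in B:h_2(y)>e^{D+X}\}$. For $(x,y)\in A\times B_1$, conditions (S1) and (S3) give

$$Q(x,y)\le e^{2j\iota+D}Q_0(x,y)h_1(x)\le e^{2j\iota+\eta(C+D)-(1-\eta)X}\,Q_0(x,y)\,h_1(x)^{1-\eta}h_2(y)^{1-\eta}.$$

Summing, and using $D\le C$ and $\eta\le1/2$, we obtain

$$Q(A\times B_1)\le\exp(2j\iota+2\eta C-X/2+\iota/4)\le e^{-2\iota}.$$

The set $B_2=\{h_2<e^{-2\iota}g\}$ has $Q_2(B_2)\le e^{-2\iota}$, because $g$ is a probability density. Let $G=\{y\in B\setminus(B_1\cup B_2):h_2(y)>0\}$. By (5),

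$$Q(A\times G)\ge m:=\tfrac12e^{-(a+\kappa)}.$$

*Part 2: reversing the channel.* Write $Q(A\mid y)$ for the conditional probability that the first coordinate lies in $A$, given that the second is $y$. Let $G_u=\{y\in G:Q(A\mid y)\ge u\}$. Then $\int_0^1Q_2(G_u)\,du\ge m$, and the range $u\le m/2$ contributes at most $m/2$.

Also, $\int_{m/2}^1du/u=\log4+a+\kappa\le2\iota$. Hence some $u\in[m/2,1]$ satisfies $u\,Q_2(G_u)\ge m/(4\iota)$. Put

$$A'=G_u,\qquad a'=-\log Q_2(A'),\qquad \kappa'=-\log u.$$

Since $\log(8\iota)\le\delta$,

$$a'+\kappa'\le a+\kappa+\delta.\tag{7}$$

If $a'+s_jX\le b-\delta$, then $Q_2$ satisfies (6) with $B^*=A'$ and $D^*=D+X$, which is the first alternative. From now on we assume that

$$a'>b-\delta-s_jX.\tag{8}$$

*Part 3: the state for $Q^\top$.* Take $A',a',\kappa'$ as above, together with

$$B'=A,\qquad g'=h_1,\qquad b'=a,\qquad C'=C+X,\qquad D'=C.$$

Condition (S1) holds because $0<h_2\le e^{D+X}\le e^{C'}$ on $G$. Condition (S2) holds by the definition of $A'$.

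For (S3), we have $g'\le e^{D'}$ on $B'$. If $y\in A'$ and $x\in A$, then reversibility and $y\notin B_2$ give

$$Q(x\mid y)\le e^{2j\iota}\,T(y,x)\,h_1(x)\,\frac{g(y)}{h_2(y)}\le e^{2(j+1)\iota}\,T(y,x)\,g'(x).$$

For (S4), the new energy is $E'=a'+\kappa'+s_{j+2}(C+X)$. By (7) and $(1+4\eta)s_{j+2}\le s_{j+1}/2$,

$$E'\le E-\tfrac12s_{j+1}C+\delta+4(j+2)s_j\iota.\tag{9}$$

By (7), (8) and $4\eta s_j=s_{j+1}/32$,

$$b'-\kappa'\ \ge\ a'-\kappa-\delta\ \ge\ b-\kappa-\tfrac1{32}s_{j+1}C-2\delta-4(j+2)s_j\iota.\tag{10}$$

Inequality (9) gives $E'-\epsilon_{j+1}\le E-\epsilon_j$. This proves the first half of (S4), and it shows that the rank does not increase.

When one sixteenth of (9) is subtracted from (10), the terms in $C$ cancel. The remaining loss is at most $\epsilon_{j+1}-\epsilon_j$, which proves the second half of (S4).

*Part 4: the state after an improvement.* An improvement $q$ for the new state comes with $B^*\subseteq A$ and $D^*\ge C$ such that $0<q/\pi\le e^{D^*}$ on $B^*$ and

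$$-\log q(B^*)+s_{j+1}D^*\le a+s_{j+1}C-\delta.$$

In the original state, replace $(A,a,C)$ by $(B^*,-\log q(B^*),D^*)$ and keep the other entries. Then (S1) holds for $q\triangleright Q$. Conditions (S2) and (S3) persist, since the conditional laws at the points of $B^*$ are unchanged. The energy falls by at least $\delta$, so (S4) persists and the rank falls by at least one. $\square$

**Lemma 3.** *Under (4), put $L=2^{13}\sqrt{\Lambda/\iota}$. With probability at least $e^{-3\iota L}$, RBR$(Q_0)$ records a witness within its first $L$ calls.*

*Proof.* *Part 1: induction.* Define $L(i,r)=\binom{i+r+2}{i+1}-1$. Then $L(-1,r)=L(i,-1)=0$, and for $i,r\ge0$,

$$L(i,r)=1+L(i-1,r)+L(i,r-1).$$

We prove the following claim by induction on $i+r$. If $Q$ has a state of level $J-i$ and rank at most $r$, then, with probability at least $e^{-3\iota L(i,r)}$, RBR$(Q)$ records a witness or returns an improvement within $L(i,r)$ calls.

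The claim is immediate if a marginal of $Q$ is a witness, so suppose that neither is.

Let $i=0$. By (5), with probability at least $\frac13e^{-3\iota/2}\ge e^{-3\iota}$, the command is *seed* and the drawn point $y$ lies in $B$. The point mass at $y$ then satisfies (6) with $B^*=\{y\}$ and $D^*=D+\Lambda$, because $s_J\Lambda\le\iota/32\le b-\delta$.

Let $i\ge1$, and apply Lemma 2. In its first alternative, the command *stop* suffices, and it has probability $1/3$.

In the second alternative, the command *recurse* has probability $1/3\ge e^{-3\iota}$. By induction, the inner call succeeds within $L(i-1,r)$ calls with probability at least $e^{-3\iota L(i-1,r)}$. If it records a witness, we are done.

Otherwise, it returns an improvement $q$, and $q\triangleright Q$ has a state of level $J-i$ and rank at most $r-1$. This cannot happen when $r=0$. The state constructed in Lemma 2 keeps the original $B,b,D$, so it has the same improvements as the original state. Conditionally on the inner call, the second call succeeds within $L(i,r-1)$ calls with probability at least $e^{-3\iota L(i,r-1)}$. Multiplying the three probabilities proves the claim.

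*Part 2: the initial state.* Put

$$B=\{y\in S:T(y,S)\ge\beta/2\},\qquad A=\{x\in S:T(x,B)\ge\beta/4\}.$$

By the symmetry of $Q_0$, we have $Q_0(S\times B)\ge\beta\pi(S)/2$. Hence $\pi(A)\ge Q_0(A\times B)\ge\beta\pi(S)/4$. By (4), $\beta/4\ge e^{-\iota/16}$. The choices

$$g=1,\qquad C=D=0,\qquad \kappa=\iota/16,\qquad a=17\iota/16,\qquad b=\iota/4$$

therefore give a state of level $1$ for $Q_0$. Its energy is $9\iota/8$, and its rank $r$ is at most $232J$. Thus

$$L(J-1,r)\le\binom{234J}{J}\le(234e)^J\le R^{J/2}\le L .$$

*Part 3: an improvement for the initial state is a witness.* Let $q$ satisfy (6) for this state, and put $h=q/\pi$. Since $\eta\le s_1$,

$$\langle h^{1-\eta},T1_S\rangle_\pi\ge\tfrac\beta2\,e^{-\eta D^*}q(B^*)\ge\tfrac\beta2\,e^{-\iota/4}.$$

Since $T$ is positive semidefinite,

$$Z(q)\ge\frac{\langle h^{1-\eta},T1_S\rangle_\pi^2}{\langle1_S,T1_S\rangle_\pi}\ge\frac\beta4\,e^{\iota/2}\ge e^{\iota/4}.$$

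Every returned distribution has been recorded, so the lemma follows from Part 1. $\square$

### A2. Proof of Theorem 1

For $z=2^{-14}\iota_0$ and $\iota_0\ge\log2$, we have $2z+\sqrt{2z}\le\iota_0/32$. By Lemma 1, there is a set $S$ with

$$\iota_1:=\log\{1/\pi(S)\}\ge\iota_0,\qquad Q_0(S\times S)\ge e^{-\iota_1/32}\pi(S).$$

Put $\Lambda_1=\log(1/\pi_*)$ and $\zeta=\Lambda_1/\iota_1\ge1$. Let $J$ be the least integer with $R^J\ge32\zeta$, and let $t=\lceil10^4J^2/\iota_1\rceil$.

For the analysis only, consider the positive semidefinite chain $T^{\otimes t}$ and the set $S^t$. Their parameters are $\iota=t\iota_1$ and $\Lambda=t\Lambda_1$, with the same $J$, so (4) holds. Put $L=2^{13}\sqrt\zeta$. By Lemma 3, with probability at least $e^{-3t\iota_1L}$, RBR$(Q_0^{\otimes t})$ records a score of at least $e^{t\iota_1/4}$ within $L$ calls.

Transposition, taking marginals, seeding and the operation $\triangleright$ all preserve product distributions. Each of the $t$ coordinates of this execution therefore has the law of RBR$(Q_0)$. The score (2) is multiplicative over coordinates. On the event above, some coordinate thus records a score of at least $e^{\iota_1/4}\ge e^{\iota_0/4}$.

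By the union bound, RBR$(Q_0)$ records such a score within $L$ calls with probability at least $t^{-1}e^{-3t\iota_1L}$. Since $\iota_1\ge\log2$, we have $L\le2^{14}\sqrt{\Lambda_1}$, so these calls occur before the cutoff.

Finally, $J=O(1+\log\zeta)$ and $\zeta\le\Lambda_1/\log2$. Hence

$$t\iota_1L\le2^{13}\big(\iota_1\sqrt\zeta+10^4J^2\sqrt\zeta\big)=O(\Lambda_1),\qquad \log t=O(\Lambda_1),$$

with absolute constants. The probability is therefore at least $\pi_*^{\,c}$. $\square$

### A3. Proof of Theorem 2

Take $K=2^{50}$, and scale $\mathbf W$ so that $\rho=1$. The upper bound in the theorem holds by definition. For $U\subseteq V$, let

$$\rho(U)=\max\{\|\mathbf WF\|_\mu:\ \operatorname{supp}F\subseteq U,\ \|F\|_\mu\le1\}.$$

A nonnegative maximizer $F$ is obtained from an eigendecomposition. If $\rho(U)>0$, Hölder's inequality gives

$$\Phi_{K\sigma}(\mathbf WF,F)\ge\rho(U)\,\mu(U)^{-K\sigma/2}.\tag{11}$$

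It suffices to produce a polynomial list of sets, one of which makes the right side of (11) at least $N_\sigma/28$.

*Part 1: the algorithm.* Put $\psi=\sum_{i\ge0}(\mathbf W/2)^i1$. Then $\psi\ge1$ and $\|\psi\|_\mu\le2$. Define

$$\widetilde{\mathbf W}F=\tfrac12\mathbf WF+\frac{\langle F,1\rangle_\mu}{\langle\psi,1\rangle_\mu}\,1,\qquad Pf=\frac{\widetilde{\mathbf W}(\psi f)}{\psi},\qquad \pi=\frac{\psi^2\mu}{\|\psi\|_\mu^2}.$$

The matrix $\widetilde{\mathbf W}$ is symmetric and nonnegative, and $\widetilde{\mathbf W}\psi=\psi$. Hence $P$ is a Markov matrix that is reversible with respect to $\pi$. Also $\mu/4\le\pi\le\psi^2\mu$, so $\pi_*\ge1/(4n)$. The map $f\mapsto\psi f$ is a constant multiple of an isometry from $L^2(\pi)$ to $L^2(\mu)$, and it carries $P$ to $\widetilde{\mathbf W}$.

The list always contains $V$ and the upper level sets of $\psi$. If $\sigma\ge1/\log_2n$, put $\ell=\lfloor2^{-18}/\sigma\rfloor$, so that $2^{-19}/\sigma\le\ell\le\log_2n$. Perform $\lceil(4n)^c\log n\rceil$ runs with $T=P^{2\ell}$.

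For every recorded density $h=q/\pi$ and every integer $m\ge1$, put $u_m=h\,1\{e^{m-1}<h\le e^m\}$. Only $O(\log n)$ of these functions are nonzero. Add to the list all upper level sets of $P^iu_m$ for $0\le i<\ell$. The list is computed in polynomial time.

*Part 2: from the optimum to a small set.* Let $f,g$ attain $N_\sigma$, with $\|f\|_p=\|g\|_p=1$ and $p=2/(1+\sigma)$. Split $f=\sum_{k\ge0}f_k$. Here $f_0$ is the restriction of $f$ to $\{f^p<2^{1/\sigma}\}$, and for $k\ge1$, $f_k$ is its restriction to $\{2^{k/\sigma}\le f^p<2^{(k+1)/\sigma}\}$.

The support of $f_k$ has $\mu$-measure at most $2^{-k/\sigma}$. Since $f^{2-p}=(f^p)^\sigma$, we also have $\|f_k\|_\mu^2\le2^{k+1}$. Split $g$ in the same way, and put $\rho_k=\max\{\rho(A):\mu(A)\le2^{-k/\sigma}\}$. By the symmetry of $\mathbf W$,

$$N_\sigma\le\sum_{k,l\ge0}\rho_{\max(k,l)}\,2^{(k+l+2)/2}\le14\sum_{k\ge0}2^k\rho_k\le28\max_k4^k\rho_k .$$

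If $N_\sigma\le28$, the set $U=V$ suffices. Otherwise, the maximum is attained at some $k\ge1$, and $4^k\rho_k>1$. In particular $\rho_k>0$, which forces $\sigma\ge1/\log_2n$.

Put $\iota=(k\log2)/\sigma$. Then $\sigma\iota\ge\log2$ and $\iota\ge2^{49}$. Moreover, $N_\sigma/28\le e^{2\sigma\iota}$, and some set $A$ satisfies

$$\mu(A)\le e^{-\iota},\qquad \rho(A)\ge e^{-2\sigma\iota}.$$

It remains to find a listed set for which the right side of (11) is at least $e^{2\sigma\iota}$.

*Part 3: applying Theorem 1.* Let $F\ge0$ attain $\rho(A)$. The set $U_0=\{\psi^2>e^{\iota/2}\}$ has $\mu(U_0)\le4e^{-\iota/2}\le e^{-\iota/4}$. At least one function $F'$ among $F1_{U_0}$ and $F1_{U_0^c}$ satisfies $\|\mathbf WF'\|_\mu\ge e^{-3\sigma\iota}$.

In the first case, $U_0$ suffices, since the right side of (11) is at least $\exp\{(K/8-3)\sigma\iota\}$.

In the second case, put $\phi=F'/\psi$. Then $\pi(\operatorname{supp}\phi)\le e^{-\iota/2}$ and $\|P\phi\|_\pi\ge e^{-4\sigma\iota}\|\phi\|_\pi$. Jensen's inequality gives

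$$\langle\phi,T\phi\rangle_\pi\ge e^{-8\ell\sigma\iota}\|\phi\|_\pi^2\ge \exp(-2^{-15}\iota)\,\|\phi\|_\pi^2 .$$

Theorem 1 applies with $\iota_0=\iota/2$. With probability at least $1-1/n$, some recorded density $h$ therefore satisfies

$$\|P^\ell h^{1-\eta}\|_\pi\ge e^{\iota/16}.\tag{12}$$

*Part 4: rounding.* We have $h^{1-\eta}\le1+\sum_{m\ge1}e^{-\eta(m-1)}u_m$. If $\|P^\ell u_m\|_\pi<e^{\iota/32+\eta m/2}$ for every $m$, then the left side of (12) is at most $1+4e^{\iota/32}/\eta<e^{\iota/16}$, a contradiction. Hence some $m\ge1$ satisfies

$$\|P^\ell u_m\|_\pi^2\ge e^{\xi},\qquad \xi:=\iota/16+\eta m\ge2^{45}.$$

The norms $\|P^iu_m\|_\pi$ are nonincreasing in $i$, and $\|u_m\|_\pi^2\le e^m$. Thus, for some $i<\ell$, the function $v=P^iu_m$ satisfies $\|Pv\|_\pi\ge e^{-m/(2\ell)}\|v\|_\pi$. Since $m/(2\ell)\le2^{45}\sigma\xi$, we have

$$\langle v,1\rangle_\pi\le1,\qquad \|v\|_\pi^2\ge e^\xi,\qquad \|Pv\|_\pi\ge\theta\|v\|_\pi,$$

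where $\theta=\exp(-2^{45}\sigma\xi)\ge e^{-\xi/32}$.

Consider the listed set $U=\{v>e^{\xi/2}\}$. Markov's inequality gives $\mu(U)\le4e^{-\xi/2}\le e^{-\xi/4}$. Also,

$$\|v1_{U^c}\|_\pi^2\le e^{\xi/2}\le e^{-\xi/2}\|v\|_\pi^2 .$$

The function $F_U=\psi v1_U$ is therefore nonzero, and $\|\widetilde{\mathbf W}F_U\|_\mu\ge(\theta-e^{-\xi/4})\|F_U\|_\mu$. The rank-one part of $\widetilde{\mathbf W}F_U$ has norm at most $\mu(U)^{1/2}\|F_U\|_\mu\le2e^{-\xi/4}\|F_U\|_\mu$. Consequently,

$$\rho(U)\ge2(\theta-3e^{-\xi/4})\ge\theta .$$

The right side of (11) is at least $\exp\{(K/8-2^{45})\sigma\xi\}\ge e^{2\sigma\iota}$, as required. $\square$
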